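\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cL}{\mathcal L}
\newcommand{\LPM}{\mathcal L_{\mathrm{PM}}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\re}{\operatorname{Re}}

\title{Potential Matching with Quadratic or Fenchel--Young Residuals Has No Spurious Local Minima among Smooth Lipschitz Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Potential Matching Optimal Transport (PMOT) trains a continuous normalizing flow by matching its velocity to the straight bridges between its own endpoints. Its regular zero-loss solutions are optimal transport flows, but the objective is nonconvex, so this does not tell us where optimization can stop. We prove that the population objective has no spurious local minima. Take the quadratic cost, a Gaussian prior, and any data law with finite moments of all orders. Consider a smooth potential with Lipschitz velocity and polynomially growing derivatives. If it is second-order stationary under compactly supported perturbations, then it has zero matching loss, matches the prior exactly, and generates the unique optimal map. The same holds for a class of smooth convex costs, including stabilized $p$-costs for every $p>1$, when the residual is measured by the Fenchel--Young gap. Under uniform derivative bounds, approximate stationarity controls the matching and terminal errors at a polynomial rate. If the data have a smooth log-density with polynomially growing derivatives and the endpoints are detached in the matching term, first-order stationarity already suffices. For the quadratic cost, the size of the detached update then bounds the loss with a constant that depends only on the Lipschitz constant and the loss weight.
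\end{abstract}

\section{Introduction}

A continuous normalizing flow (CNF) carries data to a reference prior along an ordinary differential equation \citep{chen2018}. Likelihood training fixes the terminal law but leaves the path undetermined, and optimal transport (OT) is a natural way to select it. OT-Flow does so with a kinetic penalty \citep{onken2021}, which competes with the likelihood. Potential Matching Optimal Transport (PMOT), proposed by \citet{zhang2026}, uses a penalty that vanishes at the desired solution. It compares the velocity of a potential flow with the velocity of the straight bridge from a data point to that point's own image. Its authors prove that a zero-loss potential, under regularity and full-support assumptions, generates the optimal map.

This identifies the global minimizers. To know whether the objective is a sound way to \emph{compute} transport, one also has to understand the other points at which a local method may stop. There is reason to expect trouble. The potential enters the loss twice: as the field being fitted, and through the ODE solution that supplies the regression targets. Stationarity says only that these two contributions cancel. Moreover, the loss is evaluated on the bridges, while the endpoints are determined along the true trajectories, which lie elsewhere.

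We show that such a cancellation cannot occur at a local minimum. Let $\cR$ be the derivative of the objective with the endpoints frozen, and let $\cG$ be its derivative with respect to the endpoints. A short traveling wave added to the potential has almost no first-order effect on the endpoints. At second order it moves them by a Stokes drift, which can be made arbitrarily large compared with the matching cost of the wave. Hence $\cG\ne0$ forces negative curvature. Once $\cG=0$, stationarity gives $\cR=0$. An exact identity then shows that the matching loss vanishes, because $\cR$, evaluated in one explicit direction, dominates it.

The results concern population objectives, a Gaussian prior, and smooth potentials with Lipschitz velocity and polynomially growing derivatives.
\begin{itemize}
\item For any data law with finite moments of all orders, every second-order stationary point is a global minimizer and generates the unique optimal map (Theorem~\ref{thm:main}). For $p=2$ the objective is exactly that of PMOT. For $p\ne2$ we use the stabilized velocity of \citet{zhang2026} and replace their squared residual by a Fenchel--Young residual.
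\item On families of potentials with uniform derivative bounds, $\delta$-stationarity implies matching and terminal errors $O(\delta^\theta)$ for some $\theta>0$. In fixed dimension, polynomially many perturbation directions suffice (Theorem~\ref{thm:quant} and Corollary~\ref{cor:finite}).
\item For data with a regular log-density, detaching the endpoints in the matching term leaves no spurious first-order stationary points. For $p=2$ this comes with a dimension-free error bound (Theorem~\ref{thm:detached}).
\end{itemize}

\section{Preliminaries}

\subsection{Smooth Costs and Potential Velocities}

Let $H:\R^d\to\R$ be smooth and superlinear with $D^2H\succ0$, and let $h=H^*$ be its Legendre transform. We assume that all derivatives of $H$ and $h$ have polynomial growth. The transport cost is $h(y-x)$. A potential $\psi:[0,1]\times\R^d\to\R$ induces the velocity
\[
v_t=\nabla H(\nabla\psi_t),\qquad\text{equivalently}\qquad \nabla\psi_t=\nabla h(v_t).
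\]
Our $\psi$ is the function $-\Phi$ of \citet{zhang2026}.

The main example is $H(\xi)=|\xi|^2/2$, for which $h(w)=|w|^2/2$. For $p\in(1,\infty)$, $q=p/(p-1)$ and $\epsilon>0$, the assumptions also hold for
\[
H(\xi)=\tfrac1q(|\xi|^2+\epsilon)^{q/2}.
\]
This choice gives the velocity used in the implementation of PMOT. We call its transform the \emph{stabilized $p$-cost}. It converges locally uniformly to $|w|^p/p$ as $\epsilon\to0$.

\subsection{Continuous Normalizing Flows with Tame Potentials}

We call a smooth potential \emph{tame} if there are constants $N,N_0,N_1,\dots$ such that
\[
|D_yv_t(y)|\le N,\qquad |\partial^j\psi_t(y)|\le N_j(1+|y|)^{N_j}\quad(j\ge0),
\]
where $\partial^j$ is any space--time derivative of order $j$. A family $\cB$ of potentials is \emph{bounded} if the same constants work for all its members. For the stabilized costs with $p\ge2$, a smooth potential with bounded Hessian and polynomially growing derivatives is tame. For $p<2$ it is enough that its gradient also be bounded.

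A tame potential has a global flow $\partial_tz_t=v_t(z_t)$, $z_0(x)=x$. We write
\[
F=z_1,\qquad w(x)=F(x)-x,\qquad S_t(x)=x+tw(x)
\]
for the terminal map, the displacement and the bridge. By Gr\"onwall's inequality, each $z_t$ is a bi-Lipschitz diffeomorphism, and all space--time derivatives of $z_t$ and $z_t^{-1}$ have polynomial growth. These bounds are uniform on bounded families.

The prior is the standard Gaussian $\gamma$. The data law $\mu_0$ is any probability measure with finite moments of all orders, and $\E$ denotes expectation over $x\sim\mu_0$. Up to a constant, the negative log-likelihood is
\[
\cN(F)=\E\bigl[\tfrac12|F(x)|^2-\log\det DF(x)\bigr].
\]
When $\mu_0$ has finite entropy, this differs from $\mathrm{KL}(F_\#\mu_0\Vert\gamma)$ by a constant independent of $F$.

\section{The Landscape of Potential Matching}

\subsection{The Variational Objective}

The Fenchel--Young residual is
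\[
\ell(\xi,w)=H(\xi)+h(w)-\xi\cdot w .
\]
It is nonnegative and vanishes exactly when $w=\nabla H(\xi)$. For a fixed weight $\lambda>0$, define
\begin{equation}\label{eq:objective}
\LPM(\psi)=\E\int_0^1\ell\bigl(\nabla\psi_t(S_t),w\bigr)\dd t,
\qquad
\cL(\psi)=\LPM(\psi)+\lambda\,\cN(F).
\end{equation}
Here $F$, $w$ and $S_t$ all depend on $\psi$. For the quadratic cost, $\ell(\xi,w)=|\xi-w|^2/2$. Thus \eqref{eq:objective} is the likelihood-based PMOT objective with arbitrary positive weights, up to a positive factor and an additive constant.

Let $\cT=C_c^\infty([0,1]\times\R^d)$. For $\varphi\in\cT$, the potential $\psi+s\varphi$ is tame and $s\mapsto\cL(\psi+s\varphi)$ is smooth. Denote its first two derivatives at $s=0$ by $\cL'[\varphi]$ and $\cL''[\varphi]$. We call $\psi$ \emph{second-order stationary} if
\[
\cL'[\varphi]=0\quad\text{and}\quad\cL''[\varphi]\ge0\qquad\text{for every }\varphi\in\cT.
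\]
Every local minimizer has this property, in any topology for which the lines $s\mapsto\psi+s\varphi$ are continuous.

\subsection{Second-Order Stationarity Implies Optimal Transport}

\begin{theorem}[No spurious local minima]\label{thm:main}
Let $d\ge1$ and $\lambda>0$, let $H$ be as in Section~2.1, and let $\mu_0$ have finite moments of all orders. For a tame potential $\psi$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\psi$ is second-order stationary;
\item[(b)] $\LPM(\psi)=0$ and $F_\#\mu_0=\gamma$;
\item[(c)] $\psi$ minimizes $\cL$ over all tame potentials.
\end{enumerate}
In that case $z_t=S_t$ for all $t$, and $(\mathrm{Id},F)_\#\mu_0$ is the unique optimal coupling of $\mu_0$ and $\gamma$ for the cost $h(y-x)$.
\end{theorem}

The theorem assumes no realizability, no density and no support condition on the data. If the optimal dynamics are generated by a tame potential, they are the only dynamics at which a second-order method can be stationary. If they are not, there is no tame second-order stationary point at all. All proofs are in Appendix~\ref{app:proofs}.

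\begin{remark}[Sample-based terminal matching]\label{rem:mmd}
Replace $\cN$ by the squared maximum mean discrepancy between $F_\#\mu_0$ and a target $\mu_1$, for a finite mixture of Gaussian kernels. If $\mu_0$ has full support, every tame second-order stationary point again has zero loss and generates the unique optimal map from $\mu_0$ to $\mu_1$.
\end{remark}

\subsection{Approximate Stationarity and Finite Parameterizations}

Fix an integer $m\ge2$. We call $\psi$ \emph{$\delta$-stationary} if
\[
|\cL'[\varphi]|\le\delta\quad\text{and}\quad\cL''[\varphi]\ge-\delta
\]
for every $\varphi\in\cT$ supported in $\{|y|\le1/\delta\}$ with $\|\varphi\|_{C^m}\le1$. The norm includes derivatives in both time and space.

\begin{theorem}[Polynomial error bound]\label{thm:quant}
Let $\cB$ be a bounded family of tame potentials. There are $C,\theta>0$, depending only on $d,H,\lambda,m$, the constants of $\cB$ and the moments of $\mu_0$, such that every $\delta$-stationary $\psi\in\cB$ with $0<\delta\le1$ satisfies
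\[
\LPM(\psi)+W_1(F_\#\mu_0,\gamma)\le C\delta^\theta .
\]
\end{theorem}

\begin{corollary}\label{cor:finite}
Let $\cB$ be a bounded family of tame potentials.
\begin{enumerate}
\item[(i)] If $\psi_n\in\cB$ is $\delta_n$-stationary and $\delta_n\to0$, then the terminal maps converge locally uniformly to the optimal map from $\mu_0$ to $\gamma$.
\item[(ii)] There are $C,\theta>0$, with the same dependence as above, and linear spaces $\mathcal V_\delta\subset\cT$ of dimension at most $\delta^{-C}$, $0<\delta\le\frac12$, with the following property. If $\psi\in\cB$ satisfies $\cL'=0$ and $\cL''\ge0$ on $\mathcal V_\delta$, then $\LPM(\psi)+W_1(F_\#\mu_0,\gamma)\le C\delta^\theta$.
\end{enumerate}
\end{corollary}

The spaces in (ii) consist of localized trigonometric polynomials and do not depend on $\psi$. So if a model contains these features with free linear coefficients, all of its local minima in $\cB$ have small error. Appendix~\ref{app:example} shows why uniform bounds are needed to pass from small error to convergence of the maps.

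\subsection{Training with Detached Endpoints}

\citet{zhang2026} backpropagate through the endpoints in the matching term. Suppose instead that $F$ is held fixed there, while the likelihood is still differentiated through the flow. The resulting update is the linear functional
\[
\cD[\varphi]=\E\int_0^1\bigl(v_t(S_t)-w\bigr)\cdot\nabla\varphi_t(S_t)\dd t
+\lambda\,\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}\cN(F_{\psi+s\varphi}).
\]
We measure it by
\[
\|\cD\|_*=\sup\Bigl\{\cD[\varphi]:\ \varphi\in\cT,\ \E\int_0^1|\nabla\varphi_t(z_t)|^2\dd t\le1\Bigr\}.
\]

\begin{theorem}[First-order exactness with detached endpoints]\label{thm:detached}
Assume in addition that $\mu_0$ has a positive density whose logarithm is smooth with polynomially growing derivatives. Let $\psi$ be tame. Then $\cD$ vanishes on $\cT$ if and only if the conditions of Theorem~\ref{thm:main} hold. For the quadratic cost, if $\|D_y^2\psi\|_{\mathrm{op}}\le\Lambda$ everywhere, then in every dimension
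\[
\LPM(\psi)+\lambda\,\mathrm{KL}(F_\#\mu_0\Vert\gamma)
\le\Bigl(2(1+\Lambda)^2e^{4\Lambda}+\frac{e^{2\Lambda}}{2\lambda}\Bigr)\|\cD\|_*^2 .
\]
\end{theorem}

\section{Related Work}

\paragraph{Straight potential flows and optimal transport.}
The closest results are the zero-loss theorem of \citet{zhang2026} and the analysis of $c$-rectified flow by \citet{liu2022}. The Fenchel--Young residual is Liu's. He also showed that, when the regression problem is solved exactly, one rectification lowers the transport cost by the regression loss plus a straightness gap. Lemma~\ref{lem:action} is a version of that identity which holds at every potential, whether or not it solves the regression problem. \citet{hertrich2025} showed that fixed points can be nonoptimal without full support, and that the nonrectifiable coupling $y=-x$ has zero loss. These works treat global minimizers, or iterations whose inner problems are solved exactly. They do not address stationary points of a loss that is differentiated through its own flow.

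\paragraph{Optimization landscapes and oscillatory controls.}
Theorem~\ref{thm:quant} is a function-space analogue of the strict-saddle property of \citet{ge2015}. Uniqueness of stationary points for stop-gradient flow-map objectives is studied by \citet{shen2026}. There the target is the flow map of a prescribed velocity, whereas here the velocity must itself be selected by optimality. The drift produced by a wave goes back to \citet{stokes1847}. Using oscillatory variations to force a costate to annihilate Lie brackets is the idea behind Goh's condition in optimal control \citep{goh1966,agrachev2004}. In our problem the control has a nondegenerate quadratic cost, and it is the unbounded spatial frequency that lets the bracket term dominate. Rotations generated by symmetric velocity gradients, as in Appendix~\ref{app:example}, are an instance of the holonomy studied by \citet{abdelgalil2025}. The terminal estimate uses the generator form of Stein's method \citep{barbour1990}.

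\section{Conclusion}

Among tame potentials, the quadratic PMOT objective and its Fenchel--Young extension have no spurious second-order stationary points. The statement is stable under uniform derivative bounds, and for regular data a first-order version holds when the endpoints are detached.

Several questions remain. For $p\ne2$, we have not treated the unstabilized cost or the squared momentum residual of \citet{zhang2026}. Stationarity in the weights of an arbitrary fixed network is weaker than the conditions used here. We do not prove that training iterates remain in a bounded family, and the constants in Theorem~\ref{thm:quant} depend on the dimension. Finally, we do not know whether the objective with attached endpoints actually has saddle points, or whether first-order stationarity suffices there too.

\appendix

\section{Details for Theorems~\ref{thm:main}, \ref{thm:quant} and \ref{thm:detached}}\label{app:proofs}

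Fix a bounded family $\cB$ and $\psi\in\cB$. Constants $C$ may change from line to line and have the dependence stated in Theorem~\ref{thm:quant}. The symbol $P(x)$ denotes a bound of the form $C(1+|x|)^C$.

Given a radius $R\ge2$, we write $A\lesssim B$ for $A\le CR^CB$. A smooth function or vector field, possibly depending on $\psi$, $R$ and other parameters, is \emph{controlled} if it is supported in $\{|x|\le CR\}$ and, for each $j$, its $C^j$ norm is at most $C_jR^{C_j}$, uniformly in those parameters. Implicit constants may depend on the constants of controlled inputs. Multiplication by derivatives of the flow and composition with $z_t^{\pm1}$ preserve this class.

\subsection{First and Second Variations}

Put $r_t=v_t(S_t)-w$. Regard \eqref{eq:objective} for a moment as a function of two independent arguments, $\psi$ and $F$. Its partial derivatives, in directions $\varphi$ and $u:\R^d\to\R^d$ respectively, are
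\[
\cR[\varphi]=\E\int_0^1r_t\cdot\nabla\varphi_t(S_t)\dd t,
\qquad
\cG[u]=\E[\Pi\cdot u]+\lambda\,\cN'[u],
\]
where
\begin{align*}
\Pi&=\int_0^1\bigl(tD^2\psi_t(S_t)r_t+\nabla h(w)-\nabla\psi_t(S_t)\bigr)\dd t,\\
\cN'[u]&=\E\bigl[F\cdot u-\operatorname{tr}(DF^{-1}Du)\bigr].
\end{align*}
Since $\nabla\psi=\nabla h(v)$, we have $|\Pi|\le P(x)\int_0^1|r_t|\dd t$. The residual is the Bregman divergence of $h$ between $w$ and $v_t(S_t)$, and $(D^2h)^{-1}=D^2H\circ\nabla h$ has polynomial growth. Hence $|r_t|^2\le P(x)\,\ell(\nabla\psi_t(S_t),w)$. The moment assumption and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:Gbounds}
\E|\Pi|\le C\sqrt{\LPM(\psi)},\qquad|\cG[u]|\le C\|u\|_{C^1}.
\end{equation}

We describe perturbations in the coordinates of the flow. Let $J_t=Dz_t$ and define
\begin{align*}
K_t&=J_t^{-1}\,D^2H(\nabla\psi_t(z_t))\,J_t^{-\top},\\
\Gamma_t[\xi,\xi']&=\tfrac12J_t^{-1}\,D^3H(\nabla\psi_t(z_t))\,[J_t^{-\top}\xi,J_t^{-\top}\xi'].
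\end{align*}
The matrix $K_t$ is symmetric and positive definite. All derivatives of $K$, $K^{-1}$ and $\Gamma$ have polynomial growth. For $\varphi\in\cT$, set $f_t=\varphi_t\circ z_t$ and
\begin{equation}\label{eq:alphabeta}
\begin{gathered}
X_t=K_t\nabla f_t,\qquad \alpha_t=\int_0^tX_\tau\dd\tau,\qquad
\beta=\int_0^1\bigl(DX_t\,\alpha_t+\Gamma_t[\nabla f_t,\nabla f_t]\bigr)\dd t,\\
u_1=DF\,\alpha_1,\qquad u_2=DF\,\beta+\tfrac12D^2F[\alpha_1,\alpha_1].
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:variation}
For every $\varphi\in\cT$,
\begin{gather}
\cL'[\varphi]=\cR[\varphi]+\cG[u_1],\label{eq:first}\\
\bigl|\cL''[\varphi]-2\cG[u_2]\bigr|
\le C\bigl(\|\nabla\varphi\|_\infty^2+\|\varphi\|_{C^2}\|u_1\|_{C^1}+\|u_1\|_{C^1}^2\bigr).\label{eq:second}
\end{gather}
\end{lemma}

\begin{proof}
Let $z_t^s$ be the flow of $\psi+s\varphi$, and put $\zeta_t^s=z_t^{-1}\circ z_t^s$. Then $\zeta^s$ is the flow of the field
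\[
J_t^{-1}\bigl[\nabla H(\nabla\psi_t+s\nabla\varphi_t)-\nabla H(\nabla\psi_t)\bigr](z_t)
=sX_t+s^2\Gamma_t[\nabla f_t,\nabla f_t]+O(s^3).
\]
Expanding its ODE gives $\zeta_1^s=\mathrm{Id}+s\alpha_1+s^2\beta+O(s^3)$. Therefore
\[
F_{\psi+s\varphi}=F\circ\zeta_1^s=F+su_1+s^2u_2+O(s^3).
\]
This map is smooth in $s$ and equals $F$ outside a fixed compact set. The $s$-derivatives of the integrands in \eqref{eq:objective} have polynomial growth, so we may differentiate under the expectation. The chain rule gives \eqref{eq:first}.

It also shows that $\cL''[\varphi]-2\cG[u_2]$ is the Hessian of the two-argument objective in the direction $(\varphi,u_1)$. Its $\psi\psi$ part is $\E\int D^2H(\nabla\psi_t(S_t))[\nabla\varphi_t(S_t),\nabla\varphi_t(S_t)]\dd t$. Its mixed part is
\[
2\,\E\int_0^1\bigl((tDv_t(S_t)-I)u_1\cdot\nabla\varphi_t(S_t)+t\,r_t\cdot D^2\varphi_t(S_t)u_1\bigr)\dd t.
\]
Its $FF$ part is bounded by $\E[P(x)(|u_1|^2+|Du_1|^2)]$. These three terms give \eqref{eq:second}.
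\end{proof}

\subsection{Traveling Waves Detect the Endpoint Derivative}

Let $e_1,\dots,e_d$ be the standard basis. We write $K_{jj}$ for a diagonal entry of $K_t$ and $\mathrm i$ for the imaginary unit.

\begin{lemma}\label{lem:wave}
Let $a(t,x)$ be controlled and vanish for $t$ near $0$ and $1$. For $j\in\{1,\dots,d\}$, $\sigma\in\{-1,1\}$ and $\omega\ge1$, define
\[
f_t(x)=\omega^{-2}a(t,x)\cos(\omega^2x_j-\sigma\omega t),\qquad\varphi_t=f_t\circ z_t^{-1}.
\]
Then $\|\varphi\|_{C^m}\lesssim\omega^{2m-2}$, and uniformly in $\omega$,
\begin{equation}\label{eq:wave}
\Bigl|\cL''[\varphi]-\sigma\omega\,\cG\Bigl[DF\int_0^1a^2K_{jj}K_te_j\dd t\Bigr]\Bigr|\lesssim1 .
\end{equation}
\end{lemma}

\begin{proof}
Each derivative of the phase costs at most a factor $\omega^2$. This gives the bound on $\|\varphi\|_{C^m}$, and also $\|\nabla\varphi\|_\infty\lesssim1$ and $\|\varphi\|_{C^2}\lesssim\omega^2$.

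Put $\vartheta=\omega^2x_j-\sigma\omega t$. Then
\[
\nabla f=\re(e^{\mathrm i\vartheta}V),\qquad X=\re(e^{\mathrm i\vartheta}U),\qquad
V=\mathrm i\,ae_j+\omega^{-2}\nabla a,\qquad U=KV.
\]
The amplitudes $U$ and $V$ are controlled uniformly in $\omega$. In this proof, $O(\omega^k)$ denotes $\omega^k$ times a controlled amplitude.

\emph{First-order displacement.} Since $\partial_te^{\mathrm i\vartheta}=-\mathrm i\sigma\omega e^{\mathrm i\vartheta}$, four integrations by parts in time give
\[
\alpha_t=\re(e^{\mathrm i\vartheta}A_t)+\varrho_t,\qquad
A=\sum_{n=0}^3(-1)^n(-\mathrm i\sigma\omega)^{-n-1}\partial_t^nU,
\]
with $\|\varrho_t\|_\infty\lesssim\omega^{-4}$ and $\|D\varrho_t\|_\infty\lesssim\omega^{-2}$. The amplitude $A$ vanishes near $t=0$ and $t=1$, and
\begin{equation}\label{eq:amplitudes}
U=\mathrm i\,aKe_j+O(\omega^{-2}),\qquad A=-\sigma\omega^{-1}aKe_j+O(\omega^{-2}).
\end{equation}
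In particular $\alpha_1=\varrho_1$, so $\|u_1\|_{C^1}\lesssim\omega^{-2}$. The right side of \eqref{eq:second} is therefore $\lesssim1$.

\emph{Second-order displacement.} We have $DX=\re(e^{\mathrm i\vartheta}M)$ with $M=\mathrm i\omega^2Ue_j^\top+DU$. Hence
\[
DX\,\alpha=\tfrac12\re(M\overline A)+\tfrac12\re(e^{2\mathrm i\vartheta}MA)+DX\,\varrho .
\]
By \eqref{eq:amplitudes}, the first term is $\frac12\sigma\omega\,a^2K_{jj}Ke_j+O(1)$.

In the second term, $MA=O(\omega)$ vanishes near the time endpoints. After three integrations by parts, its time integral has amplitude $O(\omega^{-2})$, and hence $C^1$ norm $\lesssim1$.

The third term has $C^1$ norm $\lesssim1$, because $|DX|\lesssim\omega^2$ and $|D^2X|\lesssim\omega^4$.

Finally,
\[
\Gamma[\nabla f,\nabla f]=\tfrac12\re\Gamma[V,\overline V]+\tfrac12\re\bigl(e^{2\mathrm i\vartheta}\Gamma[V,V]\bigr).
\]
The first summand is controlled. After two integrations by parts, the time integral of the second has $C^1$ norm $\lesssim1$.

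Substituting in \eqref{eq:alphabeta}, we obtain
\[
\Bigl\|u_2-\tfrac12\sigma\omega\,DF\int_0^1a^2K_{jj}K_te_j\dd t\Bigr\|_{C^1}\lesssim1.
\]
Now \eqref{eq:wave} follows from \eqref{eq:second} and \eqref{eq:Gbounds}.
\end{proof}

\begin{lemma}\label{lem:costate}
Suppose that $\psi$ is $\delta$-stationary, $\delta$ is sufficiently small, and $2\le R\le\delta^{-1/2}$. Then every controlled vector field $u(x)$ satisfies $|\cG[u]|\lesssim\delta^{1/(4m)}$.
\end{lemma}

\begin{proof}
Choose $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=1$, and a controlled cutoff $\eta(x)$ equal to $1$ on the support of $u$. Define
\[
b_j=\frac{(K_t^{-1}DF^{-1}u)_j}{K_{jj}},\qquad a_{j,\sigma}=\chi(t)\bigl(\eta(x)-\sigma b_j(t,x)\bigr).
\]
These amplitudes are controlled. They satisfy $\sum_\sigma\sigma a_{j,\sigma}^2=-4\chi^2b_j$ and $\sum_jb_jK_{jj}K_te_j=DF^{-1}u$.

Let $\varphi_{j,\sigma}$ be the corresponding waves. Summing \eqref{eq:wave} over all $2d$ of them gives
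\[
\Bigl|\sum_{j,\sigma}\cL''[\varphi_{j,\sigma}]+4\omega\,\cG[u]\Bigr|\lesssim1.
\]
The waves are supported in a ball of radius $CR$, which is at most $1/\delta$ for small $\delta$. Thus $\cL''[\varphi_{j,\sigma}]\ge-\delta\|\varphi_{j,\sigma}\|_{C^m}^2$, and
\[
4\omega\,\cG[u]\le CR^C(1+\delta\omega^{4m-4}).
\]
Take $\omega=\delta^{-1/(4m)}$, and apply the result to both $u$ and $-u$.
\end{proof}

\subsection{The Frozen-Endpoint Derivative Dominates the Matching Loss}

The formula for $\cR$ makes sense for every smooth $\varphi$ with polynomially growing derivatives. Define the accumulated action $\mathcal A$, a direction $\varphi^\star$, and a gap $\Delta$ by
\[
\mathcal A_t(z_t(x))=\int_0^th(\partial_\tau z_\tau(x))\dd\tau,\qquad
\varphi^\star=\psi-\mathcal A,\qquad
\Delta=\E\bigl[\mathcal A_1(F)-h(w)\bigr].
\]
Jensen's inequality gives $\Delta\ge0$. All derivatives of $\varphi^\star$ have polynomial growth, uniformly on $\cB$.

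\begin{lemma}\label{lem:action}
We have $\cR[\varphi^\star]=\LPM(\psi)+\Delta$. Moreover, $\cR[\varphi]=0$ whenever $\varphi_t=f\circ z_t^{-1}$ for a time-independent smooth $f$ with polynomially growing derivatives.
\end{lemma}

\begin{proof}
The action satisfies $\partial_t\mathcal A+v\cdot\nabla\mathcal A=h(v)$ and $\mathcal A_0=0$. The bridge has the same endpoints as the true trajectory, so differentiating along it gives
\[
\mathcal A_1(F)=\int_0^1\bigl(h(v_t(S_t))-r_t\cdot\nabla\mathcal A_t(S_t)\bigr)\dd t.
\]
Since $H(\nabla\psi)+h(v)=v\cdot\nabla\psi$, we also have
\[
\ell(\nabla\psi_t(S_t),w)=h(w)-h(v_t(S_t))+r_t\cdot\nabla\psi_t(S_t).
\]
Integrating in time and adding the two identities yields
\[
\int_0^1\ell(\nabla\psi_t(S_t),w)\dd t+\mathcal A_1(F)-h(w)=\int_0^1r_t\cdot\nabla\varphi_t^\star(S_t)\dd t.
\]
Taking expectations proves the first claim.

For the second, $\partial_t\varphi+v\cdot\nabla\varphi=0$. Hence $\int_0^1r_t\cdot\nabla\varphi_t(S_t)\dd t=\varphi_0(x)-\varphi_1(F(x))=0$.
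\end{proof}

\subsection{Proof of Theorem~\ref{thm:quant}}

\begin{proof}
The left side of the claimed inequality is bounded on $\cB$, so we may assume that $\delta$ is small. Put $\kappa=1/(4m)$ and let $2\le R\le\delta^{-1/2}$. Let $\chi_R(y)=\chi_1(y/R)$, where $0\le\chi_1\le1$ is a smooth cutoff equal to $1$ on $\{|y|\le\frac12\}$ and supported in the unit ball.

(1) \emph{Matching loss.} The direction $\varphi=\chi_R\varphi^\star$ is controlled, and so is its field $u_1$. Since $|S_t(x)|\le C(1+|x|)$, the moment assumption gives
\[
|\cR[\varphi^\star]-\cR[\varphi]|\le\E\bigl[P(x)\mathbf 1_{\{1+|x|\ge R/C\}}\bigr]\le C/R.
\]
By \eqref{eq:first}, $\cR[\varphi]=\cL'[\varphi]-\cG[u_1]$. Stationarity bounds the first term, and Lemma~\ref{lem:costate} bounds the second. Lemma~\ref{lem:action} therefore yields
\begin{equation}\label{eq:pmbound}
\LPM(\psi)\le C/R+CR^C\delta^\kappa .
\end{equation}

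(2) \emph{Terminal error.} Let $g$ be $1$-Lipschitz, and let $g_R$ be its convolution with the centered Gaussian of covariance $R^{-2}I$. Then $|g-g_R|\le\sqrt d/R$. With $(O_s)$ the Ornstein--Uhlenbeck semigroup, set
\[
Y=\int_0^\infty\nabla O_sg_R\dd s.
\]
The identity $\nabla O_s=e^{-s}O_s\nabla$ gives $|Y|\le1$ and $|D^jY|\le C_jR^j$. The generator equation gives
\[
y\cdot Y(y)-\operatorname{div}Y(y)=g_R(y)-\int g_R\dd\gamma.
\]
The field $u=(\chi_RY)\circ F$ is controlled uniformly in $g$, and $|u|\le1$. By the chain rule,
\[
\cN'[u]=\E\bigl[\bigl(y\cdot\chi_RY-\operatorname{div}(\chi_RY)\bigr)(F)\bigr].
\]
Removing the cutoff changes this by at most $C\,\E[(|F|+R)\mathbf 1_{\{|F|\ge R/2\}}]\le C/R$. Consequently,
\[
\Bigl|\E g(F)-\int g\dd\gamma\Bigr|\le C/R+|\cN'[u]|.
\]
Now $\lambda\cN'[u]=\cG[u]-\E[\Pi\cdot u]$. Apply Lemma~\ref{lem:costate} and \eqref{eq:Gbounds}, and take the supremum over $g$. Kantorovich duality gives
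\begin{equation}\label{eq:wbound}
W_1(F_\#\mu_0,\gamma)\le C/R+CR^C\delta^\kappa+C\sqrt{\LPM(\psi)}.
\end{equation}

Let $C\ge1$ be a common constant in \eqref{eq:pmbound} and \eqref{eq:wbound}. Choosing $R=\delta^{-\kappa/(C+1)}$ proves the theorem with $\theta=\kappa/(2C+2)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Its Consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If (a) holds, then $\psi$ is $\delta$-stationary for every $\delta$. Theorem~\ref{thm:quant} with $\cB=\{\psi\}$ gives (b).

If (b) holds, then $\mu_0=(F^{-1})_\#\gamma$ has a positive smooth density and finite entropy. Up to a constant, $\cL$ is therefore the sum of the nonnegative terms $\LPM$ and $\lambda\,\mathrm{KL}$. Both vanish at $\psi$, which proves (c). Clearly (c) implies (a).

It remains to deduce optimality from (b). This is the verification argument of \citet{liu2022} and \citet{zhang2026}. Since $\mu_0$ has full support, continuity gives $v_t(S_t(x))=w(x)$ for all $(t,x)$. Uniqueness for the ODE gives $S_t=z_t$. Thus $\nabla\psi_t(z_t)=\nabla h(w)$ is constant in time. Differentiating, and using that $z_t$ is onto, we find
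\[
\nabla\bigl(\partial_t\psi+H(\nabla\psi)\bigr)=0.
\]
After subtracting a function of time, we may assume $\partial_t\psi+H(\nabla\psi)=0$.

Integrate $\psi$ along the segment from any $x$ to any $y$. Fenchel's inequality gives
\[
\psi_1(y)-\psi_0(x)\le h(y-x).
\]
Equality holds exactly when the segment is an integral curve of $v$, that is, when $y=F(x)$. Both potentials are integrable under their marginals. Integrating against an arbitrary coupling shows that $(\mathrm{Id},F)_\#\mu_0$ is the unique optimal one.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:mmd}]
Lemmas~\ref{lem:variation}--\ref{lem:costate} and step (1) above use only one property of the terminal functional: its first two derivatives in $F$ are bounded with respect to the $C^1$ norm. The squared discrepancy has this property. At a second-order stationary point we thus get $\LPM=0$, hence $\Pi=0$ almost surely, and $\cG[u]=0$ for all smooth compactly supported $u$.

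Let $k$ be the kernel and $g=k*(F_\#\mu_0-\mu_1)$. The terminal derivative is $2\E[\nabla g(F)\cdot u]$. Full support gives $\nabla g=0$ everywhere. Since $g$ vanishes at infinity, $g=0$. The Fourier transform of $k$ is positive, so $F_\#\mu_0=\mu_1$. The verification argument above applies unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
(i) By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence converging locally with all derivatives to a tame potential. The flows converge locally uniformly. Theorem~\ref{thm:quant} and dominated convergence show that the limit satisfies (b) of Theorem~\ref{thm:main}. Then $\mu_0$ has full support, so the continuous optimal map is unique. Hence the whole sequence of terminal maps converges to it.

(ii) By the proof of Lemma~\ref{lem:variation}, $\cL''$ is a quadratic form on $\cT$. For directions supported in $\{|y|\le2/\delta\}$, that lemma and \eqref{eq:alphabeta} give
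\[
|\cL'[\varphi]|\le\delta^{-C_1}\|\varphi\|_{C^3},\qquad|\cL''[\varphi]|\le\delta^{-C_1}\|\varphi\|_{C^3}^2,
\]
with $C_1$ uniform on $\cB$. Polarization bounds the associated bilinear form in the same norm.

Fix a box containing $[0,1]\times\{|y|\le2/\delta\}$ in its interior, with sides at most $C/\delta$. Let $\mathcal V_\delta$ consist of the trigonometric polynomials on this box of degree at most $\delta^{-C_2}$, multiplied by $\chi_{2/\delta}(y)$. Extend each test function in time, with comparable $C^4$ norm, and apply Jackson's approximation theorem. For $C_2$ large enough, every $\varphi$ supported in $\{|y|\le1/\delta\}$ with $\|\varphi\|_{C^4}\le1$ lies within $\delta^{C_1+5}$ of $\mathcal V_\delta$ in $C^3$.

The hypothesis on $\mathcal V_\delta$ therefore makes $\psi$ $\delta$-stationary with $m=4$. Apply Theorem~\ref{thm:quant}. The dimension of $\mathcal V_\delta$ is at most $\delta^{-C}$.
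\end{proof}

\subsection{Proof of Theorem~\ref{thm:detached}}

\begin{proof}
Let $\rho_0$ and $\rho_1$ be the densities of $\mu_0$ and $F_\#\mu_0$. Define
\[
Q=\log\frac{\rho_1}{\gamma}\circ F=\log\rho_0-\log\det DF+\tfrac12|F|^2+\text{const},
\qquad\varphi^Q_t=Q\circ z_t^{-1}.
\]
For directions $\varphi,\widetilde\varphi$ with pullbacks $f,\widetilde f$, put
\[
\langle\varphi,\widetilde\varphi\rangle=\E\int_0^1\nabla f_t\cdot K_t\nabla\widetilde f_t\dd t,
\qquad\|\varphi\|^2=\langle\varphi,\varphi\rangle.
\]
Integration by parts gives $\cN'[DF\,\alpha_1]=\E[\nabla Q\cdot\alpha_1]$. Therefore
\begin{equation}\label{eq:detached}
\cD[\varphi]=\cR[\varphi]+\lambda\langle\varphi^Q,\varphi\rangle .
\end{equation}
By cutoff and dominated convergence, identities and bounds for $\cD$ on $\cT$ extend to smooth directions with polynomially growing derivatives. The second part of Lemma~\ref{lem:action} gives
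\begin{equation}\label{eq:fisher}
\cD[\varphi^Q]=\lambda\|\varphi^Q\|^2.
\end{equation}

(1) If $\cD=0$, then $\nabla Q=0$ by \eqref{eq:fisher}, so $\rho_1=\gamma$. Then $\cR=0$ by \eqref{eq:detached}, and Lemma~\ref{lem:action} gives $\LPM=0$. Conversely, under condition (b) of Theorem~\ref{thm:main}, both terms of \eqref{eq:detached} vanish.

(2) Now take the quadratic cost. Then $\|\varphi\|^2=\E\int|\nabla\varphi_t(z_t)|^2\dd t$, which is the norm in the definition of $D:=\|\cD\|_*$. We may assume $D<\infty$. By \eqref{eq:fisher},
\[
\lambda\|\varphi^Q\|\le D.
\]
The Jacobian of the flow between any two times has norm at most $e^\Lambda$. Hence $\int|\nabla\log(\rho_1/\gamma)|^2\rho_1\le e^{2\Lambda}\|\varphi^Q\|^2$. The Gaussian logarithmic Sobolev inequality \citep{gross1975} states that $\mathrm{KL}(\rho_1\Vert\gamma)\le\frac12\int|\nabla\log(\rho_1/\gamma)|^2\rho_1$. Thus
\begin{equation}\label{eq:klbound}
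\lambda\,\mathrm{KL}(\rho_1\Vert\gamma)\le\frac{e^{2\Lambda}}{2\lambda}D^2.
\end{equation}

For the matching loss, put $\varepsilon_t=\partial_tz_t-w$, so that $\Delta=\frac12\E\int|\varepsilon_t|^2\dd t$. The pullback $f_t^\star=\varphi_t^\star\circ z_t$ satisfies
\[
\nabla f_t^\star=J_t^\top\partial_tz_t-\int_0^t(\partial_\tau J_\tau)^\top\partial_\tau z_\tau\dd\tau
=w+J_t^\top\varepsilon_t-\int_0^t(\partial_\tau J_\tau)^\top\varepsilon_\tau\dd\tau .
\]
Let $\varphi^\circ$ be the direction with pullback $f_t^\star-\int_0^1f_\tau^\star\dd\tau$. Subtracting the time average removes $w$ and does not increase the $L^2(\mathrm dt)$ norm of the remaining terms. Since $\|J_t^{\pm1}\|\le e^\Lambda$ and $\|\partial_tJ_t\|\le\Lambda e^\Lambda$,
\[
\|\varphi^\circ\|^2\le c_\Lambda\Delta,\qquad c_\Lambda=2(1+\Lambda)^2e^{4\Lambda}.
\]
Both parts of Lemma~\ref{lem:action}, together with \eqref{eq:detached}, now give
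\[
\LPM+\Delta=\cR[\varphi^\circ]=\cD[\varphi^\circ]-\lambda\langle\varphi^Q,\varphi^\circ\rangle
\le2D\sqrt{c_\Lambda\Delta}\le c_\Lambda D^2+\Delta .
\]
So $\LPM\le c_\Lambda D^2$. Adding \eqref{eq:klbound} completes the proof.
\end{proof}

\section{The Role of Uniform Bounds}\label{app:example}

The absence of spurious local minima does not prevent a minimizing sequence from leaving every bounded family. The following example approaches the coupling $y=-x$ considered by \citet{hertrich2025} through smooth flows that generate their own endpoints.

Take the quadratic cost and $\mu_0=\gamma$ on $\R^2=\mathbb C$, so the optimal map is the identity. Fix an angle $\eta\in(0,\pi)$, and put
\[
W=e^{\mathrm i\eta}-1,\qquad s_t=1+tW,\qquad\nu=\pi+\eta,\qquad b=\sqrt{\nu^2-\pi^2}.
\]
Since $\operatorname{Im}(W/s_t)=\sin\eta/|s_t|^2$ has integral $\eta$, the function
\[
\tau(t)=\frac{\sin\eta}{\eta}\int_0^t\frac{\mathrm dt'}{|s_{t'}|^2}
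\]
increases from $0$ to $1$. Consider the velocity
\[
v_t(y)=\re(W/s_t)\,y+\tau'(t)\,b\,e^{2\mathrm i\nu\tau(t)}\,\overline y .
\]
It is the gradient of a quadratic, and hence tame, potential.

Write a trajectory as $y=|s_t|e^{\mathrm i\nu\tau}u$. Then $u_\tau=-\mathrm i\nu u+b\overline u$, so $u_{\tau\tau}=-\pi^2u$ and $u(1)=-u(0)$. Therefore $F(x)=e^{\mathrm i\eta}x$, and the terminal law is exactly $\gamma$.

The bridge is $S_t(x)=s_tx$. The residual $v_t(S_t)-w$ has the form $c_1x+c_2\overline x$, with
\[
|c_1|=\frac{\sin\eta}{|s_t|},\qquad|c_2|=\frac{b\sin\eta}{\eta\,|s_t|}.
\]
It follows that
\[
\LPM=\int_0^1\bigl(|c_1|^2+|c_2|^2\bigr)\dd t=2(\eta+\pi)\sin\eta,
\qquad
\E|F(x)-x|^2=4(1-\cos\eta).
\]
As $\eta\uparrow\pi$, the matching loss tends to zero while the terminal maps tend to $-\mathrm{Id}$. By Theorem~\ref{thm:main}, none of these potentials is a local minimizer. Their Lipschitz constants diverge near $t=\frac12$.

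\end{document}
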